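# Recovering Latent Dimensions from Set-Dependent Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-dependent aggregators predict choice by scoring items along latent dimensions and comparing the scores within each choice set. The learned dimensions are read as attributes such as cost or quality. We ask whether choices determine them.

For the classical mechanisms, choices among at most three items do. This holds for nonlinear scores and against any competing model, whatever its mechanisms and number of dimensions. Stronger conclusions come from the kink that models loss aversion. It makes recovery stable, with an optimal exponent and no dependence on the number of dimensions. It also lets four items determine scales, reference points and weights. Both conclusions fail when the kinked tanh is replaced by a plain tanh.

## 1. Introduction

A platform that can predict what its users choose would also like to know why. Given a choice set $s=(x_1,\dots,x_n)$, the set-dependent aggregation (SDA) model of Rosenfeld, Oshiba and Singer (2020) values an item $x\in s$ at

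$$g(x|s)=\sum_{i=1}^{\ell} w(f_i(s))\,\mu\big(f_i(x)-r(f_i(s))\big). \tag{1}$$

Here the $f_i$ are item scores, $f_i(s)$ lists the scores in $s$, $w$ is a weight, $r$ is a reference point, and $\mu$ is a kinked tanh. The authors interpret the fitted scores as the dimensions along which users evaluate items, and values above and below $r$ as gains and losses. Their guarantees, however, concern prediction. This leaves a question:

*If two aggregators explain the same choices, must they use the same dimensions, and must they agree on what is a gain?*

There are reasons for doubt. In multinomial logit (MNL), only the sum of the scores is visible. The triple bases of Ambrus and Rozen (2015), on which the approximation theory of (1) rests, are groups of scores designed to cancel. And the reported experiments use 24 scores for at most 17 features, so the scores cannot be treated as coordinates.

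We nevertheless give a positive answer, in four parts.

- **Exact recovery.** Every dimension with a sufficiently rich mechanism appears in every explanation of the choice probabilities. For shift-invariant homogeneous mechanisms, the exceptions are exactly the polynomials.
- **Stable recovery.** With a kink, any bounded-norm model that fits to error $\varepsilon$ puts constant mass within angle $O(\sqrt\varepsilon)$ of the true dimension. For linear scores the angle is $O(\varepsilon)$. Both exponents are optimal.
- **Gains and losses.** With the kinked tanh, sets of four items determine the remaining components. Three items do not suffice in general.
- **Predictions alone.** With the kinked tanh, dimensions can be identified from the predicted item, without probabilities.

**Paper organization.** Sec. 2 sets up the model, Sec. 3 states the results, and Sec. 4 concludes. Proofs are in Appendices A–C.

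### 1.1 Related material

Uniqueness results for additive difference models take the attributes as given (Tversky, 1969; Fishburn, 1992). Subjective attributes and selves appear in Ok et al. (2015) and Ambrus and Rozen (2015), where the main concern is whether a representation exists.

The closest results are in nonlinear independent component analysis. Hyvärinen and Morioka (2017) and Hälvä et al. (2021) study the same kind of functional equation as we do. They require less of the interactions, but the scores must form a diffeomorphism in both models. Khemakhem et al. (2020) allow more features than inputs, and in that case identify them up to a linear map. We identify individual dimensions with no invertibility assumption, and also treat approximate fits. For linear scores, exact uniqueness up to polynomials is familiar from ridge functions (Buhmann and Pinkus, 1999).

Several of our tools are borrowed. Lemma 1 is a $C^1$ form of the classical finiteness of the rank of a web (Bol, 1932); see Vitushkin and Khenkin (1967) and Boman (1984) for related results. We prove it through compactness of conditional expectations, as used by Breiman and Friedman (1985). Reading parameters from kinks is standard for ReLU networks (Rolnick and Kording, 2020), and smoothing by transversal averaging comes from microlocal analysis.

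## 2. Model

Items lie in a connected open set $\mathcal X\subseteq\mathbb R^d$, with $d\ge2$. Choice sets are tuples in $\mathcal X^n$. We allow each dimension its own *mechanism* $\psi_i$:

$$g(x|s)=\sum_{i=1}^{\ell}\psi_i\big(f_i(x)\,|\,f_i(s)\big).$$

Scores are continuous. The function $\psi_i(t_1|t_1,\dots,t_n)$ is continuous and symmetric in $t_2,\dots,t_n$, with arguments in an open interval containing $f_i(\mathcal X)$. This includes (1).

Choice probabilities are proportional to $e^{g(x|s)}$, so they carry the same information as the log-odds

$$G(s)=g(x_1|s)-g(x_2|s)=\sum_i\Psi_i(f_i(s)),\qquad \Psi_i(t)=\psi_i(t_1|t)-\psi_i(t_2|t).$$

We compare a true aggregator $g$ with a *rival* $g'$, whose components carry primes. They *agree on $n$-sets* if $G=G'$ on $\mathcal X^n$. The rival may have any finite number of dimensions.

A score is *regular* if it is $C^1$ on a dense open set, as linear functions, tanh networks and ReLU networks are. An unknown mechanism can absorb a monotone change of scale, which suggests the following notion of recovery.

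**Definition 1 (Alignment).** Scores $f,f'$ are *aligned at $x$* if $f=\tau\circ f'$ near $x$ for a strictly monotone $\tau$. A dimension of $g$ is *distinct* on an open set $U$ if, at every point of $U$, its score is neither locally constant nor aligned with another score of $g$.

**Definition 2 (Richness).** A *response* of $\Psi$ is a function of one coordinate obtained by fixing the others. For an open interval $I$, let $V_I\subseteq C(I)$ be the span of the responses whose fixed coordinates lie in $I$. The mechanism is *$n$-rich* if $\dim V_I=\infty$ for every $I$ in its domain.

## 3. Theoretical Analysis

### 3.1 Exact recovery

**Theorem 1.** *Let $g,g'$ have regular scores and agree on $n$-sets. Suppose dimension $i$ of $g$ is distinct on $U$ and $\psi_i$ is $n$-rich. Then at every point of a dense open subset of $U$, $f_i$ is aligned with a score of $g'$.*

For real-analytic scores the conclusion is global. Call two nonconstant analytic scores *parallel* if their gradients are linearly dependent everywhere. Alignment at one point implies this. Hence, if all true dimensions are distinct and rich, each is parallel to a different rival score, and $\ell'\ge\ell$.

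Richness has a simple description for mechanisms that do not depend on the origin and unit of the scale.

**Corollary 1.** *Suppose $\Psi_i$ is positively homogeneous and invariant under a common shift of its arguments. For $g$ with regular scores and dimension $i$ distinct on $U$, the conclusion of Theorem 1 holds for every agreeing regular rival if and only if $\Psi_i$ is not a polynomial.*

Table 1 applies this to models listed by Rosenfeld et al. The last three are from Kivetz et al. (2004).

| Model | $\psi(t\mid\cdot)$ | Smallest identifying $n$ |
|---|---|---|
| MNL | $t$ | none |
| Tversky, $\rho>0$ | $(\max-\min)^\rho\,t$ | 3 if $\rho$ is an even integer, otherwise 2 |
| LAM | kinked linear in $t-(\max+\min)/2$ | 3 |
| CCM, $0<\rho<1$ | $(t-\min)^\rho$ | 2 |
| NCCM, $0<\rho<1$ | $(\max-\min)^{1-\rho}(t-\min)^\rho$ | 3 |

*Table 1: Set sizes that reveal the latent dimensions.*

Regularity cannot be weakened to continuity. On a cube, one fixed list of $2nd+1$ continuous scores explains every continuous choice model on $n$-sets (Appendix A.4).

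### 3.2 Stable recovery

A fitted model matches the truth only approximately, and may have many more dimensions. We therefore control it by a norm. For $C^2$ scores, define the *mass* of dimension $j$ and the norm of $g$ by

$$\lambda_j=\mathrm{Lip}(\Psi_j)\cdot\sup_{\mathcal X}\max\big(|\nabla f_j|,\|\nabla^2f_j\|\big),\qquad \|g\|=\sum_j\lambda_j.$$

The Lipschitz constant is taken on $f_j(\mathcal X)^n$ in the maximum norm.

Dimension $i$ has a *kink at $s$* if $\Psi_i$ has different one-sided derivatives in its first coordinate at $f_i(s)$. For LAM, and for the kinked tanh with mean reference, this happens on triples in which $f_i(x_1)$ lies midway between two different scores.

**Theorem 2.** *Let $\|g\|<\infty$, and let dimension $i$ have a kink at $s$. Suppose $\nabla f_i(x_1)\ne0$, and no other score of $g$ has a nonzero gradient on the same line at $x_1$. There is $c_0>0$, depending only on $g$ and $s$, such that the following holds for all $W\ge1$ and $0<\sigma\le c_0$. If*

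$$\|g'\|\le W\qquad\text{and}\qquad\sup|G-G'|\le c_0(\sigma/W)^2,$$

*then the dimensions of $g'$ with $\nabla f'_j(x_1)\neq0$ and $\sin\angle(\nabla f'_j(x_1),\nabla f_i(x_1))<\sigma$ have total mass at least $c_0$.*

*If all scores are linear, error $c_0\sigma/W$ suffices. Both powers of $\sigma$ are optimal.*

The number of rival dimensions does not enter the bound. Without a kink no such bound holds, even when Theorem 1 applies.

**Proposition 1.** *Let $\mathcal X=(0,0.01)^d$ and $g(x|s)=\tanh(f(x)-\operatorname{mean}f(s))$, where $f$ is the first coordinate. This mechanism is $n$-rich for all $n\ge2$. Yet there is $W$ such that, for every $0<\varepsilon<1/2$, some rival of norm at most $W$ has $|G-G'|\le\varepsilon$ on sets of all sizes. It uses $O(\log^2(1/\varepsilon))$ linear scores, each at least $45^\circ$ from $f$.*

### 3.3 Gains, losses and predictions

We now return to the form (1). Take the kinked tanh to be $\mu_c(t)=\tanh t$ for $t\ge0$ and $\mu_c(t)=c\tanh t$ for $t<0$. An *analytic SDA model* has mechanisms $w_i\,\mu_c(t-r_i)$, with nonconstant real-analytic $f_i$ and symmetric real-analytic $w_i,r_i$. Mean-pooling tanh networks are of this kind.

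The *gap* of item $a$ in dimension $i$ is

$$D_{i,a}(s)=f_i(x_a)-r_i(f_i(s)).$$

Dimension $i$ is *active* if $w_i\not\equiv0$ and, at some $s$, we have $D_{i,1}=0\ne D_{i,2}$ and $D_{i,1}$ has nonzero gradient in each of $x_1$ and $x_2$. In words, an item can cross the reference point, and the reference point reacts to the context. With mean reference and nonzero weight, every dimension is active for $n\ge3$.

**Theorem 3.** *Let $g,g'$ be analytic SDA models with $c,c'>1$ that agree on $n$-sets for some $n\ge4$. Suppose neither has two parallel scores. For each active dimension $i$ of $g$ there are an index $j$, a sign $\epsilon_i$ and a constant $b_i$ such that, on all $n$-sets,*

$$f'_j=\epsilon_if_i+b_i,\qquad r'_j(f'_j(s))=\epsilon_ir_i(f_i(s))+b_i,\qquad (c'-1)\,w'_j(f'_j(s))=(c-1)\,w_i(f_i(s)).$$

*If all dimensions of both models are active and the mechanisms $w_i\tanh(t-r_i)$ are $n$-rich, then also $\ell'=\ell$, $c'=c$, and every $\epsilon_i=1$.*

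In the last case the models coincide up to relabeling dimensions and shifting origins, so they agree on every gain and loss. The kink and the fourth item are both needed.

**Proposition 2.**

1. *Let $c=1$, and suppose $\sup r_i-\inf r_i<\frac12\log2$ over all sets. Then a plain-tanh model with the same probabilities on all sets makes every item a gain in dimension $i$.*
2. *For every $c>1$ and nonconstant analytic $f$, there are two active one-dimensional analytic SDA models, with scores $f$ and $2f$, that agree on triples.*

Finally, aggregators are often used only through their argmax. Dimensions remain identifiable if a winning item can sit at the reference point while facing a trade-off.

**Theorem 4.** *Let $g$ be an analytic SDA model with $c>1$. Suppose that at some triple $s=(x,x,z)$:*

1. *$g(x|s)>g(z|s)$;*
2. *the gap of $x$ vanishes in dimension $i$ and in no other, and this gap, as a function of $(x,z)$, has nonzero gradient in each of $x$ and $z$;*
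3. *the vectors $w_i\nabla f_i(x)$ and $N=\sum_{j\ne i}w_j\,\mu_c'(D_{j,1})\nabla f_j(x)$ are linearly independent.*

*If an analytic SDA model $g'$ has the same unique maximizer on every triple where $g$ has one, then some score of $g'$ is parallel to $f_i$.*

For example, the conditions hold with two coordinate scores, unit weights and mean references, when $z$ matches $x$ in dimension $i$ and is worse in the other.

## 4. Conclusions

The context effects that let an aggregator go beyond MNL also give its dimensions an observable meaning. The kink, introduced as a behavioral bias, makes this meaning stable and extends it to gains and losses.

These results concern what choices determine. They use a continuum of items, Theorem 2 measures error uniformly, and we give no recovery algorithm. We also do not treat the vector-valued variant SDA$_+$.

## A. Exact Recovery

### A.1 Cancellation among transversal scores

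Functions of different scores can cancel, but only in a finite-dimensional space of ways.

**Lemma 1.** *Let $h_1,\dots,h_L$ be $C^1$ near $x_0$, with nonzero, pairwise linearly independent gradients there. Let $B$ be a sufficiently small open ball around $x_0$, and let $H_j\subseteq L^2(B)$ consist of the functions of $h_j$. Then $\{u\in\bigoplus_jH_j:\sum_ju_j=0\}$ is finite-dimensional.*

*Proof.* Let $x$ be uniform on $B$. For $j\ne k$, let $p_j$ and $p_{jk}$ be the densities of $h_j(x)$ and $(h_j(x),h_k(x))$. The pair $(h_j,h_k)$ extends to a $C^1$ coordinate system near $\bar B$. So $p_{jk}$ is bounded, and $p_j$ is bounded away from zero on compact subsets of the open interval $h_j(B)$.

The extremes of $h_j$ on $\bar B$ occur at boundary points where $\nabla h_j$ is normal to the sphere. No point is therefore extreme for both $h_j$ and $h_k$. By compactness there is $\delta>0$ with $\max(p_j(h_j(x)),p_k(h_k(x)))\ge\delta$ almost surely. Hence

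$$\iint\frac{p_{jk}^2}{p_jp_k}\le\frac{\|p_{jk}\|_\infty}{\delta}\iint p_{jk}\Big(\frac1{p_j}+\frac1{p_k}\Big)=\frac{\|p_{jk}\|_\infty}{\delta}\big(|h_j(B)|+|h_k(B)|\big)<\infty.$$

The left side is the squared Hilbert–Schmidt norm of the orthogonal projection $P_j:H_k\to H_j$, so this projection is compact. If $\sum_ku_k=0$, then $u_j=-\sum_{k\ne j}P_ju_k$ for all $j$. Thus $u$ lies in the $(-1)$-eigenspace of a compact operator, which is finite-dimensional. ∎

### A.2 Proof of Theorem 1

The idea is that every context yields a cancellation, and a rich mechanism yields too many.

The set of points where $f_i$ is aligned with a rival score is open. Suppose it misses a ball in $U$. By shrinking the ball finitely many times, we can arrange that on it:

- all scores of both models are $C^1$;
- each gradient vanishes everywhere or nowhere;
- each pair of gradients is dependent everywhere or nowhere.

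Shrink once more so that nonconstant scores with dependent gradients are strictly monotone functions of each other. This is possible by taking one of them as a coordinate. Choose representatives $h_1=f_i,h_2,\dots,h_L$ of the resulting classes. By distinctness and our supposition, $f_i$ is alone in its class.

Take $B$ as in Lemma 1 and put $I=f_i(B)$. Fix $n-1$ items in $B$ and let the remaining item vary over $B$. The identity $G-G'=0$ becomes

$$v\circ h_1+\sum_{j\ge2}u_j\circ h_j=\text{const},$$

where $v$ is the corresponding response of $\Psi_i$ and the $u_j$ are bounded. Every response defining $V_I$ arises in this way. Lemma 1 gives $\dim V_I<\infty$, contradicting richness. ∎

### A.3 Proof of Corollary 1 and Table 1

The next lemma follows the standard solution of Levi-Civita's functional equation.

**Lemma 2.** *A shift-invariant $\Psi$ that is not rich coincides near the origin with an entire function.*

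*Proof.* Choose a bounded interval $I$ minimizing $m=\dim V_I<\infty$. By shift invariance take $I=(-2\delta,2\delta)$, and put $I'=(-\delta,\delta)$. Since $V_{I'}\subseteq V_I|_{I'}$, minimality gives responses $v=(v_1,\dots,v_m)$, with fixed coordinates in $I'$, that are independent on $I'$ and form a basis of $V_I$.

For $h\in I'$, the function $v_k(\cdot+h)$ is a response whose fixed coordinates have moved by $-h$. Therefore

$$v(t+h)=A(h)v(t),\qquad t\in I,\ h\in I'.$$

Evaluating at $m$ suitable points of $I'$ shows that $A$ is continuous and $A(0)$ is the identity. Integrating over a short interval of $h$ shows that $v$ is $C^1$, and hence so is $A$. Differentiating at $h=0$ gives $v'=A'(0)v$. So the elements of $V_I$ extend to entire functions.

Interpolation at the same $m$ points, one coordinate at a time, writes $\Psi|_{I^n}$ as a finite sum of products of elements of $V_I$. ∎

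A positively homogeneous function that is analytic at the origin is a polynomial. With Theorem 1, this proves the "if" direction.

Conversely, let $\Psi_i$ be a polynomial of degree $p$. Choose a ball in $U$ and a linear function $q$ such that $\nabla f_i$ and $\nabla q$ are independent on the ball. Lagrange interpolation gives constants $a_k$ with

$$\Psi_i(f_i(s))=\sum_{k=1}^{p+1}a_k\,\Psi_i\big((f_i+kq)(s)\big).$$

Replacing dimension $i$ by these $p+1$ dimensions gives an agreeing rival with no score aligned with $f_i$ on the ball. ∎

For Table 1, put $\Delta=t_1-t_2$. On pairs, $\Psi$ is linear for MNL, LAM and NCCM. It equals $|\Delta|^\rho\Delta$ for Tversky's model and $\operatorname{sgn}(\Delta)|\Delta|^\rho$ for CCM. On triples with $t_1\ne t_2$, the Tversky, LAM and NCCM log-odds are constant in $t_3$ between $t_1$ and $t_2$, but not for all $t_3$. They are therefore not polynomials.

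### A.4 Continuous scores

We use the following form of Kolmogorov's superposition theorem (Kahane, 1975). For rationally independent positive $\nu_1,\dots,\nu_M$ with sum 1, there are continuous nondecreasing $\phi_1,\dots,\phi_{2M+1}$ such that every continuous function on $[0,1]^M$ equals $\sum_q\Gamma(\sum_p\nu_p\phi_q(y_p))$ for some continuous $\Gamma$.

Take $M=nd$ and $\nu_{(a,k)}=\alpha_a\beta_k$. Put $f'_q(x)=\sum_k\beta_k\phi_q(x^{(k)})$, where $x^{(k)}$ is the $k$th feature. Any $g$ that is continuous on the closed cube then satisfies

$$g(x_1|s)=\sum_q\Gamma\Big(\sum_a\alpha_af'_q(x_a)\Big).$$

Averaging over permutations of $x_2,\dots,x_n$ gives an aggregator with scores $f'_q$. These scores are nondecreasing in every feature, so they are nowhere aligned with, say, the true score $x^{(1)}-x^{(2)}$.

## B. Stable Recovery

### B.1 Proof of Theorem 2

We average along the level sets of $f_i$ and take a second difference across them. This preserves the true kink and smooths every transversal dimension. Below, $C$, $K$ and $J$ depend only on $g$ and $s$.

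Fix $x_2,\dots,x_n$ and let the first item vary. Choose a $C^2$ chart $\Phi(t,y)$, with $y\in\mathbb R^{d-1}$, such that

$$\Phi(0)=x_1,\qquad f_i(\Phi(t,y))=f_i(x_1)+t,$$

and $\partial_y\Phi(0)$ is an isometry onto $\nabla f_i(x_1)^\perp$. Let $\beta_b$ be a fixed smooth, compactly supported probability density, rescaled to $|y|<b$. For small $0<a\le b$, define the seminorm

$$T(F)=\frac{|\bar F(a)+\bar F(-a)-2\bar F(0)|}{a},\qquad \bar F(t)=\int F(t,y)\beta_b(y)\,dy.$$

The kink gives $T\ge J>0$ for the term of dimension $i$. If $\varepsilon=\sup|G-G'|$, then $T(G-G')\le4\varepsilon/a$.

Consider any other dimension of either model, with mass $\lambda$. After rescaling its score, its term is $F=u\circ h$, where $u$ is $\lambda$-Lipschitz and the first and second derivatives of $h$ are bounded by $K$. Always

$$T(F)\le2\lambda\sup|h_t|\le2K\lambda, \tag{2}$$

with the supremum over the cylinder $|t|,|y|\le b$.

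Call the dimension *close* if its gradient at $x_1$ is nonzero and its angle with $\nabla f_i(x_1)$ has sine below $\sigma$. Call it *far* otherwise. For small $c_0$, all other true dimensions are far. With $\eta=|\nabla_yh(0)|$, and $K$ large enough, a far dimension satisfies $|h_t(0)|\le K\eta/\sigma$. Assume $b\le\sigma$ and consider two cases.

*Case 1: $\eta\le4Kb$.* Then $|h_t|\le Cb/\sigma$ on the cylinder, and (2) gives $T(F)\le C\lambda b/\sigma$.

*Case 2: $\eta>4Kb$.* Let $e=\nabla_yh(0)/\eta$. On the cylinder $h_e\ge\eta/2$, so $q=h_t/h_e$ satisfies $|q|\le C/\sigma$. For smooth $u$, differentiate twice and integrate by parts in direction $e$:

$$\bar F''=\int u'(h)\Big[(h_{tt}-2qh_{te}+q^2h_{ee})\beta_b-qh_t\,\partial_e\beta_b\Big]dy. \tag{3}$$

Thus $|\bar F''|\le C\lambda/(\sigma b)$ and $T(F)\le C\lambda a/(\sigma b)$. The last bound extends to Lipschitz $u$ by mollification.

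Let $\Lambda$ be the total mass of the close dimensions. Summing over dimensions, and using $\|g\|+W\le CW$, gives

$$J\le\frac{4\varepsilon}{a}+CW\Big(\frac b\sigma+\frac a{\sigma b}\Big)+2K\Lambda.$$

Take $b=\gamma\sigma/W$ and $a=b^2$. The middle term is $2C\gamma$, which is at most $J/4$ for a small constant $\gamma$. If $\varepsilon\le Ja/16$, then $\Lambda\ge J/(4K)$, as claimed.

If all scores are linear, take $\Phi$ affine and keep $b$ fixed. A far score is either constant or has $h_e=\eta>0$. In the latter case (3) gives $T(F)\le C\lambda a/\sigma$. The choice $a=\gamma\sigma/W$ completes the bound.

For optimality, let $\Psi_i$ be Lipschitz on $\mathbb R^n$. Rotating a linear $f_i$ by $2\sigma$ changes $G$ by $O(\sigma)$. In the nonlinear case, add $\sigma^2\chi((x-x_1)/\sigma)$ to $f_i$, where $\chi$ is a bump function whose gradient at $0$ is orthogonal to $\nabla f_i(x_1)$ and twice as long. This changes $G$ by $O(\sigma^2)$. In both cases the norm stays bounded and no close dimension remains. ∎

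### B.2 Proof of Proposition 1

We have $\Psi(u,0,\dots,0)=\tanh((n-1)u/n)+\tanh(u/n)$, which has complex poles. Lemma 2 gives richness.

Let $\alpha$ and $\beta$ be the first two features of $x$, each minus its mean over $s$. Write $\tanh\alpha=\sum_{k\ge1}a_k\alpha^k$, where $|a_k|\le1$. Lagrange interpolation at the nodes $1+m/k$ gives

$$\alpha^k=\sum_{m=0}^kc_{km}\Big(\alpha+\big(1+\tfrac mk\big)\beta\Big)^k,\qquad \sum_m|c_{km}|\le\sum_m\frac{(2k)^k}{m!\,(k-m)!}\le(4e)^k.$$

Use one dimension for each pair $(k,m)$, with score $x^{(1)}+(1+m/k)x^{(2)}$ and mechanism $a_kc_{km}(t-\operatorname{mean})^k$. Each score is at least $45^\circ$ from $f$. Its gradient has length at most 3 and its range has length at most $0.03$. The total mass is therefore at most

$$\sum_{k\ge1}12k\,(0.03)^{k-1}(4e)^k<\infty.$$

Since $|\alpha|\le0.01$, truncating at degree $O(\log(1/\varepsilon))$ gives the required rival. ∎

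## C. Gains, Losses and Predictions

### C.1 Kink surfaces

We first show that non-parallel scores cannot share a kink surface.

**Lemma 3.** *Let $f,f'$ be nonconstant, non-parallel analytic scores. On $\mathcal X^m$, let $D=k(f(s))$ and $D'=k'(f'(s))$, with $k,k'$ analytic and $k'\not\equiv0$. Let $Z$ be an open piece of $\{D=0\}$ on which $D$ has nonzero gradient in each of $x_1$ and $x_2$. Then $D'\ne0$ on a dense open subset of $Z$.*

*Proof.* The gradient condition makes the projection of $Z$ onto each item an open map. The set where $\nabla f$ and $\nabla f'$ are dependent is closed and nowhere dense. So on a dense open subset of $Z$ they are independent at every item.

At such a point, moving $x_1$ along a level set of $f'$ can change $D$ to first order. The fibers of $s\mapsto f'(s)$ are thus transversal to $Z$, and the restriction of this map to $Z$ is a submersion. The claim follows because the zero set of $k'$ is nowhere dense. ∎

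### C.2 Proof of Theorem 3

The proof matches the jumps across a kink surface, and then uses the rigidity of Möbius maps. We drop the index $i$, write $A_a=\tanh D_a$, and use

$$\mu_c(t)=\tfrac{c+1}2\tanh t-\tfrac{c-1}2|\tanh t|. \tag{4}$$

**Step 1: Matching the kinks.** Let $Z$ be a small piece of $\{D_1=0\}$ supplied by activity. No gap vanishes identically, because references are symmetric and scores are nonconstant. Using $D_1$ as a coordinate and passing to a smaller piece, we can write each gap of either model near $Z$ as $D_1^mE$, with $E$ analytic and nowhere zero. For such a gap $D$,

$$|\tanh D|=\pm\operatorname{sgn}(D_1)^m\tanh D.$$

Here $m=0$ for $D_2$ by activity, and for every score not parallel to $f$ by Lemma 3.

At most one rival score $f'$ is parallel to $f$. So near $Z$, the identity $G=G'$ says that $\operatorname{sgn}(D_1)\,Q$ is analytic, where

$$Q=(c-1)wA_1-(c'-1)w'(\zeta_1A'_1+\zeta_2A'_2),\qquad \zeta_a\in\{0,\pm1\}.$$

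Analytic continuation from the two sides of $Z$ gives $Q=-Q$, so $Q\equiv0$ on $\mathcal X^n$. Since $wA_1\not\equiv0$, the score $f'$ exists and $w'\not\equiv0$.

Exchanging items 2 and 3 in $Q\equiv0$ gives $\zeta_2w'(A'_2-A'_3)\equiv0$. Hence $\zeta_2=0$ and $\zeta_1\ne0$. By symmetry, on a dense open subset of $\mathcal X^n$,

$$A_a=\kappa(s)A'_a\quad\text{for all }a,\qquad \kappa(s)\ne0. \tag{5}$$

**Step 2: Fixing the scale.** Put $\xi_a=e^{2f(x_a)}$ and $R=e^{2r}$, and define $\xi'_a,R'$ likewise. Equation (5) reads

$$\frac{\xi_a-R}{\xi_a+R}=\kappa\,\frac{\xi'_a-R'}{\xi'_a+R'}.$$

So there is a Möbius map $M_s$ with $M_s(\xi_a)=\xi'_a$ for all $a$ and $M_s(\pm R)=\pm R'$.

Restrict to a product of small balls on which (5) holds and the $\xi_a$ are distinct. Changing one item leaves at least three of the pairs $(\xi_a,\xi'_a)$ fixed, and three pairs determine a Möbius map. Hence $M_s=M$ is constant on this product.

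By activity and analyticity, $R$ is not constant there. Thus $M(-\xi)=-M(\xi)$ for infinitely many $\xi$, and so for all $\xi$. Such a map preserves $\{0,\infty\}$, and therefore equals $\alpha\xi$ or $\alpha/\xi$. This gives $f'=\epsilon f+b$ and $r'=\epsilon r+b$, first locally and then everywhere.

Now $|A'_a|=|A_a|$. It follows that $[(c-1)w-(c'-1)w']\,|A_1|$ is analytic near $Z$, which forces the bracket to vanish identically.

**Step 3: Fixing the signs.** If all dimensions are active, the matching is a bijection. The absolute values in (4) cancel between the two models, leaving

$$\sum_i\gamma_i\,w_i(A_{i,1}-A_{i,2})=0,\qquad \gamma_i=\frac{c+1}{c-1}-\epsilon_i\frac{c'+1}{c'-1}.$$

If some $\gamma_i\ne0$, an aggregator with a rich, distinct dimension agrees with one whose only score is constant. This contradicts Theorem 1. So all $\gamma_i=0$, which gives $\epsilon_i=1$ and $c'=c$. ∎

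### C.3 Proof of Proposition 2

**Part 1.** In the notation above, $w\tanh(f-r)=w-2wR/(\xi+R)$. Choose $\beta$ with $\frac12\sup R<\beta<\inf R$, and set

$$\xi'=\xi+\beta,\qquad R'=R-\beta,\qquad w'=wR/(R-\beta).$$

Then $w'R'/(\xi'+R')=wR/(\xi+R)$. So values change only by a constant on each choice set. Moreover $\xi'-R'=\xi+2\beta-R>0$, so every item is a gain.

**Part 2.** Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $\xi_1,\xi_2,\xi_3$. Set

$$R=\sqrt{e_1e_3/e_2},\qquad R'=Re_2/e_1,\qquad \kappa=\frac{e_1-R}{e_1+R}>0.$$

Direct expansion gives

$$(e_1+R)(\xi-R)(\xi^2+R')-(e_1-R)(\xi+R)(\xi^2-R')=2R\prod_{a=1}^3(\xi-\xi_a).$$

With $r=\frac12\log R$ and $r'=\frac12\log R'$, evaluating at $\xi=\xi_a$ yields $\tanh(f(x_a)-r)=\kappa\tanh(2f(x_a)-r')$. Since $\kappa>0$, the same identity holds with $\mu_c$ in place of $\tanh$.

Each reference is symmetric and equals the common score when all three of its scores are equal. It therefore agrees with the mean to first order at such triples, and both models are active. ∎

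### C.4 Proof of Theorem 4

The choice between two nearly identical items reveals a trade-off direction. We show that this direction jumps at the true kink, and that a locally analytic rival cannot follow it.

Write $p=(x,z)$, and let $D(p)$ be the gap of $x$ in dimension $i$ within $(x,x,z)$. Let $Z$ be a small piece of $\{D=0\}$ on which conditions 1–3 hold.

Suppose no rival score is parallel to $f_i$. The function $t-r'_j(t,t,u)$ is not identically zero. Otherwise $\partial_1r'_j+\partial_2r'_j=1$ and $\partial_3r'_j=0$ at $(t,t,t)$, contradicting symmetry. By Lemma 3, there is a point of $Z$ at which all rival gaps of $x$ are nonzero. Near the corresponding triple, $G'$ is analytic.

By condition 1, near this triple $g$ selects one of the first two items. So $GG'>0$ wherever $G\ne0$. For $\pm D(p)>0$ and $v\in\mathbb R^d$,

$$G(x+\eta v,x,z)=\eta\langle V_\pm(p),v\rangle+o(\eta).$$

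On $Z$, these vectors have limits $V_+=N+w_i\nabla f_i$ and $V_-=N+cw_i\nabla f_i$. They are independent by condition 3 and $c\ne1$.

In particular $G'$ does not vanish identically there. Expand $G'(x+v,x,z)$ in powers of $v$, and write its first nonzero homogeneous term as $D(p)^kP(p,v)$ with $k$ maximal. Then $P(p,\cdot)\not\equiv0$ for some $p\in Z$. Let $\eta\downarrow0$ in $GG'\ge0$, and then approach this $p$ from each side of $Z$. We obtain

$$\langle V_+,v\rangle P(p,v)\ge0,\qquad(-1)^k\langle V_-,v\rangle P(p,v)\ge0\qquad\text{for all }v.$$

Hence $(-1)^k\langle V_+,v\rangle\langle V_-,v\rangle\ge0$ for a dense set of $v$. This is impossible for independent vectors. ∎
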